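# Sharp bounds on the positivity probability for weighted sums and differences of complex Wishart matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that a weighted sum of independent $n\times n$ complex Wishart matrices is positive definite. The matrices share a positive-definite covariance, the weights may have either sign, and $n\ge2$. For sums of zero mean, we find the exact minimum and maximum of this probability. They depend on the total number of degrees of freedom and on the number carried by the largest or the smallest weight, respectively. Both extremes are attained by a difference of two Wishart matrices. The proof classifies the stationary points of the probability, using a loop equation and total positivity. As a consequence, if each matrix has at least $n$ degrees of freedom, every nonzero weighted sum exceeds its mean in the positive-definite order with probability at least $e^{-n^2}$. This probability is at most that of a square Wishart matrix lying below its mean. Neither bound can be improved.

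## 1. Introduction

The probability that all eigenvalues of a random matrix lie on one side of a given level appears in many stability questions. Dean and Majumdar [1] found its large-dimension behaviour for the Gaussian ensembles. Vivo, Majumdar and Bohigas [2] did the same for the event that all eigenvalues of a Wishart matrix fall below their mean. For sums of random matrices, the corresponding probability measures the abundance of stable vacua in random supergravity [3].

Kumar and Sai Charan [4] derived the joint eigenvalue density of the weighted difference $a_1W_1-a_2W_2$ of two complex Wishart matrices. From it they obtained the probability $\mathrm P^+$ that the difference is positive definite, as a determinant of hypergeometric functions. Their formula does not show how small or how large $\mathrm P^+$ can be at zero mean. Nor does it show whether more extreme values can be reached by combining more than two matrices.

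In dimension one, such questions are classical. Grünbaum's inequality [5] implies that a nonzero weighted sum of independent exponential variables exceeds its mean with probability between $1/e$ and $1-1/e$. Székely and Bakirov [6], and Roosta-Khorasani, Székely and Ascher [7], solved extremal problems for sums of gamma variables with nonnegative weights by showing that extremal weights take few distinct values. We borrow this strategy. Their arguments rest on the unimodality of a scalar density, however, and Grünbaum's inequality concerns half-spaces, so neither applies to the cone of positive matrices. For matrices, Tropp [8] compares the least eigenvalue of a sum of positive matrices with that of a Gaussian model. Reis and Rothvoss [9] give a positivity bound for combinations of positive semidefinite matrices with independent, symmetrically distributed coefficients. We know of no earlier sharp result for fixed weights of both signs when $n\ge2$.

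Here we show that, for $n\geq 2$ and a common covariance, the two-matrix difference is extremal in both directions among all zero-mean weighted sums of complex Wishart matrices. When each matrix has at least $n$ degrees of freedom, as in [4], the constant $1/e$ becomes $e^{-n^2}$, and $1-1/e$ becomes the probability studied in [2].

Section 2 states the main result and derives exact expressions for the positivity probability and its derivatives. Section 3 classifies the stationary points, and section 4 identifies the extremal weights. Section 5 gives bounds that do not depend on the total number of degrees of freedom. Section 6 contains a summary, and two appendices supply the facts about determinants.

## 2. Positivity probability for a weighted sum of complex Wishart matrices

Let $g_1,\dots,g_N\in\mathbb C^n$ be independent vectors with density $\pi^{-n}e^{-g^\dagger g}$. For $a\in\mathbb R^N$ we set
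$$H=\sum_{j=1}^Na_jg_jg_j^\dagger,\qquad P_n(a)=\Pr[H\succ0],\tag{1}$$
where $\succ$ is the positive-definite order. Collecting equal weights writes $H$ as a weighted sum of independent Wishart matrices, whose degrees of freedom are the multiplicities of the weights. The mean of $H$ vanishes when $\sum_ja_j=0$. Also, $P_n(a)=0$ if fewer than $n$ weights are positive.

From now on, $W_k$ and $W'_l$ denote independent Wishart matrices with covariance $\mathbb 1_n$ and with $k$ and $l$ degrees of freedom. Singular cases are allowed. The zero-mean value of $\mathrm P^+$ is
$$D_n(k,l)=\Pr\Big[\frac{W_k}{k}-\frac{W'_l}{l}\succ0\Big].\tag{2}$$
Our aim is to prove the following.

**Theorem 1.** *Let $n\ge2$. Suppose that $a\in\mathbb R^N$ has sum zero and at least $n$ positive entries. If its largest entry occurs $k$ times and its smallest entry occurs $l$ times, then*
$$D_n(k,N-k)\le P_n(a)\le D_n(N-l,l).\tag{3}$$
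*Both inequalities are strict unless $a$ takes only two values. Moreover, for all $k\ge n$ and $l\ge1$,*
$$D_n(k,l+1)<D_n(k,l)<D_n(k+1,l).\tag{4}$$

We call $a$ *admissible* for dimension $n$ if it has no zero entry, at least $n$ positive entries and at least one negative entry. In the rest of this section $n\ge1$ and $a$ is admissible, with arbitrary sum. We write $P=P_n(a)$ and $\partial_j=\partial/\partial a_j$.

### 2.1. Expression based on the derivative principle

Let $\oint$ denote the sum of the residues at strictly positive points. For a rational function $u$ with real poles, define
$$T_r[u]=\det\Big[\oint v^{r-1-i+j}u(v)\Big]_{i,j=0}^{r-1}=\frac{(-1)^{r(r-1)/2}}{r!}\oint\!\cdots\!\oint\Delta^2(v)\prod_{i=1}^ru(v_i).\tag{5}$$
Here $\Delta(v)=\prod_{i<j}(v_j-v_i)$, and the second form is Andréief's formula. We put $T_0=1$, and $T_r=0$ for $r<0$.

The diagonal entries of $H$ are independent, with characteristic function $\prod_j(1-\mathrm ia_j\omega)^{-1}$. Their density $f$ therefore has $N-2\ge n-1$ continuous derivatives. Partial fractions give
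$$f(\lambda)=\oint\frac{v^{N-2}e^{-\lambda/v}}{\prod_j(v-a_j)},\qquad\lambda>0.\tag{6}$$
The derivative principle [10, 11], applied as in [4], gives the eigenvalue density of the unitarily invariant matrix $H$ as $\Delta(\lambda)\Delta(-\partial_\lambda)\prod_if(\lambda_i)/\prod_{j=1}^nj!$. Integration over positive eigenvalues yields
$$P=\det\Big[\int_0^\infty\frac{\lambda^j}{j!}(-\partial_\lambda)^if\,d\lambda\Big]_{i,j=0}^{n-1}=T_n[w],\qquad w(v)=\frac{v^{N-n}}{\prod_j(v-a_j)}.\tag{7}$$

We shall need the signs of related determinants. Let $u=v^s/\prod_{i=1}^M(v-x_i)$, where the $x_i$ are nonzero real numbers of which $p$ are positive. Appendix A shows that, if $r,s\ge0$ and $s+2r\ge M$, then
$$T_r[u]\ge0,\quad\text{with strict inequality if } r\le p\le r+s.\tag{8}$$
It also shows that $T_r[u]\prod_{x_i>0>x_j}(x_i-x_j)$ is a polynomial in the $x_i$ when their signs are fixed. In particular, $P$ is positive and smooth at admissible points.

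When exactly $n$ weights are positive, the expansion in Appendix A has a single term,
$$P=\prod_{a_i>0>a_j}\frac{a_i}{a_i+|a_j|}.\tag{9}$$
Together with the case of one negative weight, this gives
$$D_n(n,l)=\Big(\frac{l}{n+l}\Big)^{nl},\qquad D_n(k,1)=\Pr\Big[\mathrm{Bin}\Big(k,\frac1{k+1}\Big)\ge n\Big].\tag{10}$$

### 2.2. Dependence on a single weight

Fix $j$, put $y=a_j$, and write $H=H_0+ygg^\dagger$. Since $N-1\ge n$, the matrix $H_0$ is almost surely invertible.

Suppose that $y>0$. Then $H\succ0$ if and only if either $H_0\succ0$, or $H_0$ has exactly one negative eigenvalue and $1+yg^\dagger H_0^{-1}g<0$. If the eigenvalues of $H_0$ are $-\mu<0<\lambda_1,\dots,\lambda_{n-1}$, the last inequality has conditional probability $e^{-\mu/y}\prod_i\lambda_i/(\lambda_i+\mu)$. Hence
$$P=\int_{[0,\infty)}e^{-\mu/y}\,d\sigma(\mu)$$
for a finite positive measure $\sigma$ independent of $y$. This measure charges $(0,\infty)$, because $H_0$ contains at least $n-1$ positive weights and one negative weight. Thus $y^2\partial_jP$ and its $y$-derivative are positive.

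Suppose that $y=-b<0$. Then $H\succ0$ means that $H_0\succ0$ and $g^\dagger H_0^{-1}g<1/b$. Given $H_0\succ0$, this quadratic form has a positive continuous density on $(0,\infty)$, so Fatou's lemma gives $\partial_jP>0$. Furthermore,
$$b^nP=\pi^{-n}\int_{\mathbb C^n}\Pr[H_0\succ\zeta\zeta^\dagger]\,e^{-\zeta^\dagger\zeta/b}\,d\zeta$$
has a positive $b$-derivative. Altogether,
$$\partial_jP>0,\qquad y\,\partial_j^2P>-2\partial_jP\ \text{ if }y>0,\qquad|y|\,\partial_jP<nP\ \text{ if }y<0.\tag{11}$$

Finally, let $n\ge2$ and let $a'$ be admissible for dimension $n-1$. Append a weight $\xi\to+\infty$. The matrix $H_0+\xi gg^\dagger$ is eventually positive exactly when $H_0$ is positive on $g^\perp$, so $P_n(a',\xi)\to P_{n-1}(a')$. By the polynomial property stated after (8) and the bound $P_n\le1$, this function is smooth in $(a',1/\xi)$ at $1/\xi=0$. Consequently,
$$\Big(\frac{\partial}{\partial a_i'}-\frac{\partial}{\partial\xi}\Big)P_n(a',\xi)\longrightarrow\frac{\partial P_{n-1}(a')}{\partial a_i'}>0.\tag{12}$$

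### 2.3. Differential identities

For real $t$, let $\nabla_tT_r[u]$ be the derivative of $T_r[u+\epsilon u/(v-t)]$ at $\epsilon=0$, and extend $\nabla_t$ to quotients by the usual rule. This operation inserts $\sum_i(v_i-t)^{-1}$ into the integral (5). At a nonzero pole of $u$, it is differentiation with respect to the position of one copy of that pole. We define
$$\psi(t)=\nabla_tP/P,\qquad\text{so that}\qquad\psi(a_j)=\partial_j\log P.$$
The function $\psi$ is jointly smooth in $t\ne0$ and the weights. A prime denotes its $t$-derivative at fixed weights.

Let $m_t$ be the multiplicity of the weight $t$, and put $m_0=-(N-n)$. Sums over $t$ run over the distinct weights and $0$, so that $w'/w=-\sum_tm_t/(v-t)$. Since $\sum_i\partial/\partial v_i$ annihilates $\Delta(v)$, integration by parts in (5) gives
$$\sum_tm_t\psi(t)=0.\tag{13}$$

Now let $y=a_j$ and $S=\sum_i(v_i-y)^{-1}$, and let $\langle\cdot\rangle$ denote the integral for $T_n[w]$ divided by $P$. We repeat the integration by parts with a factor $(v_i-y)^{-1}$ inside the $i$th derivative. The derivatives of this factor and of $\Delta^2$ combine to give $-S^2$. Hence
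$$\langle S^2\rangle+m_y\psi'(y)+\sum_{t\ne y}m_t\frac{\psi(y)-\psi(t)}{y-t}=0,\qquad\text{while}\qquad\frac{\partial_j^2P}{P}=\langle S^2\rangle+\psi'(y).\tag{14}$$

For $\xi\neq0$ we next introduce the kernels
$$A(\xi,t)=\frac1PT_{n+1}\Big[\frac{w}{(v-\xi)(v-t)}\Big],\quad B(\eta,t)=\frac{T_{n-1}[w(v-\eta)(v-t)]}P,\quad B(\infty,t)=\frac{T_n[w(v-t)]}P,\tag{15}$$
in which $w$ is multiplied or divided by the linear factors shown. We also put
$$F(\xi,\eta)=T_n\Big[w\,\frac{v-\eta}{v-\xi}\Big],\qquad F(\xi,\infty)=T_{n+1}\Big[\frac w{v-\xi}\Big].\tag{16}$$
Here $\infty$ is an extra label, ordered after all real numbers. It does not denote a limit in $\eta$.

Appendix B establishes two facts. The first is
$$\nabla_t\big(F(\xi,\eta)/P\big)=(\eta-\xi)A(\xi,t)B(\eta,t),\tag{17}$$
where $\eta-\xi$ is read as $1$ if $\eta=\infty$. The second concerns minors of order $h\le3$. With $Q=\prod_{i=1}^h(v-z_i)(v-t_i)$,
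$$\begin{aligned}\det[A(z_i,t_j)]&=(-1)^{h(h-1)/2}\Delta(z)\Delta(t)\,T_{n+h}[w/Q]/P,\\ \det[B(z_i,t_j)]&=(-1)^{h(h-1)/2}\Delta(z)\Delta(t)\,T_{n-h}[wQ]/P.\end{aligned}\tag{18}$$
If $z_h=\infty$ in the second line, we omit it from $Q$ and $\Delta(z)$, and replace $n-h$ by $n-h+1$.

We call a kernel *sign regular* on given rows and columns if each minor of order $h\le3$, with increasing arguments, is zero or has sign $(-1)^{h(h-1)/2}$. By (8) and (18):

- $A$ is sign regular on nonzero rows and arbitrary real columns. A column $t=0$ merely lowers $s$ to $N-n-1\ge0$.
- $B$ is sign regular provided that, in each minor, every factor of $Q$ other than $v$ cancels a factor in the denominator of $w$.

In these applications $s+2r-M$ equals $n$ or $n+1$, so (8) applies. Writing $\kappa(y,t)=A(y,t)B(y,t)$, we have in particular $\kappa(y,x)\ge0$ for distinct weights $x,y$, and $\kappa(y,y)\ge0$ if $m_y\ge2$.

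The argument for (13), applied to $F$, gives $\sum_tm_t\nabla_tF=(\nabla_\eta-\nabla_\xi)F$, with the convention $\nabla_\infty=0$. Summing (17), we obtain
$$(\eta-\xi)\sum_tm_tA(\xi,t)B(\eta,t)=\frac{(\nabla_\eta-\nabla_\xi)F(\xi,\eta)}P.\tag{19}$$
For real $\eta$, the ratio $F/P$ is a polynomial in $\xi-\eta$ beginning with $1+(\xi-\eta)\psi(\xi)$. Also, $(\nabla_\eta-\nabla_\xi)F=-(\partial_\eta+\partial_\xi)F$. The first-order terms of (17) give $\nabla_t\psi(\xi)=-\kappa(\xi,t)$. The first-order terms of (19) and the chain rule then give, for $y=a_j$,
$$\psi'(y)=\sum_tm_t\kappa(y,t),\qquad\partial_j^2\log P=\psi'(y)-\kappa(y,y).\tag{20}$$

## 3. Stationary points

We call an admissible vector *stationary* if $\psi$ has the same value $c$ at every weight. This is the Lagrange condition for an extremum of $P$ at fixed $\sum_ja_j$.

**Theorem 2.** *For $n\ge2$, every stationary vector takes exactly two values.*

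### 3.1. Consequences of the loop equation

By (11) we have $c>0$, and (13) gives $(N-n)\psi(0)=Nc$. Equation (14) therefore reduces to
$$\frac{\partial_j^2P}P+(m_y-1)\psi'(y)=-\frac{nc}y,\qquad y=a_j.\tag{21}$$
If $y>0$, then (11) and (21) give $(m_y-1)\psi'(y)<(2-n)c/y\le0$. If $y<0$, we subtract $c^2$ from (21) and use (20) and (11) to find
$$m_y\psi'(y)-\kappa(y,y)=c\Big(\frac n{|y|}-c\Big)>0.$$
Every weight $y$ of a stationary vector thus satisfies one of the following:

- **(a)** $y>0$, $m_y\ge2$ and $\psi'(y)<0$;
- **(b)** $y<0$, $m_y\ge2$ and $\psi'(y)>0$;
- **(c)** $y<0$, $m_y=1$ and $\psi'(y)-\kappa(y,y)>0$.

### 3.2. Restriction on sign changes

We use the following case of the variation-diminishing property [12].

**Lemma.** *Let $K$ be sign regular on rows $z_1<z_2<z_3$ and on a finite set of real columns containing $0$. Let $R(z)=\sum_tc_tK(z,t)$, where $c_t\ge0$ for $t\ne0$. Suppose that $\{z_1,z_2\}=\{x,y\}$, $K(x,0)>0$, $R(x)=0$ and $R(z_3)<0$. Then $(x-y)R(y)\ge0$.*

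*Proof.* If the conclusion fails, a small change of $c_0$ gives $R(z_1),R(z_2),R(z_3)$ the strict signs $-,+,-$. Form the $3\times3$ matrix $\mathsf M$ with columns
$$\sum_{t>0}c_tK(\cdot,t),\qquad K(\cdot,0),\qquad\sum_{t<0}c_tK(\cdot,t).$$
All its minors are nonnegative by multilinearity, and $R=\mathsf M(1,c_0,1)^T$. By Whitney's theorem [13], such a matrix is a limit of matrices whose minors are all positive. We may therefore assume that $\mathsf M$ has positive minors, keeping the signs of $R$.

Replacing the first column of $\mathsf M$ by $R$ does not change its determinant. Expansion along this column gives $\det\mathsf M<0$, a contradiction. ∎

### 3.3. Exclusion of a third value

If exactly $n$ weights are positive, (9) gives, at a weight $y$,
$$\psi(y)=\sum_{a_j<0}\frac{|a_j|}{y(y+|a_j|)}\quad(y>0),\qquad\psi(y)=\sum_{a_i>0}\frac1{a_i+|y|}\quad(y<0).$$
Both expressions decrease strictly with $|y|$, so Theorem 2 holds in this case.

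Assume now that at least $n+1$ weights are positive. Suppose that $x$ and $y$ are weights of the same sign with $|x|>|y|$. The strict part of (8) gives $A(x,0)>0$ and $B(x,0)>0$. We apply the lemma once to each kernel.

First consider
$$R(\xi)=\sum_t(m_t+\delta_{tx}-\delta_{ty})\,B(y,t)\,A(\xi,t).$$
The coefficient of $A(\xi,t)$ is nonnegative for every $t\ne0$; at $t=y$ it vanishes unless $m_y\ge2$. Since $\nabla_xP=\nabla_yP$, equations (17) and (19) yield
$$(y-\xi)R(\xi)=(\nabla_x-\nabla_\xi)F(\xi,y)/P.$$
Hence $R(x)=0$. Moreover, $F(\xi,y)=P_n(a',\xi)$, where $a'$ is $a$ with one copy of $y$ removed. This vector is admissible for dimension $n-1$, because $x$ remains in it. By (12), $R(\xi)<0$ for large $\xi$. We take such a $\xi$ as the third row in the lemma and evaluate $R(y)$ by (20). The result is
$$(x-y)\big[\psi'(y)+\kappa(y,x)-\kappa(y,y)\big]\ge0.\tag{22}$$
This excludes case (c), in which $x-y<0$ and the bracket is positive. Thus $m_y\ge2$.

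Next consider, on the rows $x,y,\infty$,
$$\widetilde R(\eta)=\sum_t(m_t+\delta_{ty}-\delta_{tx})\,A(y,t)\,B(\eta,t).$$
The coefficient of $B(\eta,t)$ is nonnegative for $t\ne0$, and the column $t=x$ is absent unless $m_x\ge2$. Since also $m_y\ge2$, the cancellation condition after (18) holds, and $B$ is sign regular on these rows and columns. This time (17) and (19) yield
$$(\eta-y)\widetilde R(\eta)=(\nabla_\eta-\nabla_x)F(y,\eta)/P.$$
Hence $\widetilde R(x)=0$. Furthermore, $F(y,\infty)=P_{n+1}(a,y)$, and $(a,y)$ is admissible for dimension $n+1$. By (11), $\widetilde R(\infty)=-\nabla_xF(y,\infty)/P<0$. The lemma gives
$$(x-y)\big[\psi'(y)+\kappa(y,y)-\kappa(y,x)\big]\ge0.\tag{23}$$

Adding (22) and (23), we obtain $(x-y)\psi'(y)\ge0$. Since $x-y$ has the sign of $y$, this contradicts both (a) and (b). There is therefore only one positive value and one negative value, which proves Theorem 2.

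## 4. Monotonicity and extremal weights

We first note that $P_n$ is continuous at every vector having a negative entry, including vectors with zero entries. Indeed, $H$ is almost surely invertible if at least $n$ weights are nonzero, and otherwise it almost surely has a negative eigenvalue. In either case it avoids the boundary of the positive cone.

Also, $P_n$ is invariant under positive rescaling, so at admissible points
$$\sum_ja_j\psi(a_j)=0.\tag{24}$$
It follows that every admissible two-valued vector with sum zero is stationary.

To prove (4), take the weight $1$ repeated $k$ times, a single weight $z$, and the weight $-b$ repeated $l$ times, where
$$b=\frac{k+z}l,\qquad z_0:=-\frac k{l+1}\le z\le1.$$
Let $\Phi(z)$ be the positivity probability. Its values at $z_0$, $0$ and $1$ are $D_n(k,l+1)$, $D_n(k,l)$ and $D_n(k+1,l)$. For $z\ne0$, the chain rule and (24) give
$$\frac{\Phi'(z)}{\Phi(z)}=\psi(z)-\psi(-b)=\frac k{k+z}\big[\psi(z)-\psi(1)\big].\tag{25}$$
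A zero of $\Phi'$ in $(z_0,0)$ or $(0,1)$ would give a stationary vector with three values. By Theorem 2, $\Phi'$ has constant sign on each of these intervals.

At $z=z_0$, property (b) gives $\psi'(-b)>0$. The middle expression in (25) is therefore positive just above $z_0$. At $z=1$, property (a) gives $\psi'(1)<0$, so the last expression is positive just below $1$. Hence $\Phi$ is strictly increasing on $[z_0,1]$, which proves (4).

We turn to the lower bound in (3). If $k<n$, it reads $0<P_n(a)$, which follows from (8) after deleting zero entries. Let $k\ge n$. Minimize $P_n$ over the compact set of unit vectors in $\mathbb R^N$ with sum zero whose largest entry occurs at least $k$ times.

Deleting the zero entries of a minimizer leaves an admissible vector. We may move each group of equal entries slightly, keeping the sum zero, and remain in the set after rescaling. This admissible vector is therefore stationary. By Theorem 2, the minimum equals $D_n(k',l')$ with $k'\ge k$ and $k'+l'\le N$. By (4), this is at least $D_n(k,N-k)$, with equality only for $(k',l')=(k,N-k)$. The lower bound and its equality case follow.

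For the upper bound, maximize over unit vectors with sum zero whose smallest entry occurs at least $l$ times. The maximum is at least $P_n(a)>0$, so a maximizer has at least $n$ positive entries. The same argument shows that the maximum is $D_n(k',l')$ with $l'\ge l$ and $k'+l'\le N$. Then (4) forces $(k',l')=(N-l,l)$. This completes the proof of Theorem 1.

Combining (3), (4) and (10) gives two closed forms, valid for $n\ge2$ and nonzero $a$ with sum zero. If the largest weight occurs at least $n$ times, then
$$P_n(a)\ge\Big(1-\frac nN\Big)^{n(N-n)}.\tag{26}$$
With no condition on multiplicities,
$$P_n(a)\le\Pr\big[\mathrm{Bin}(N-1,1/N)\ge n\big].\tag{27}$$
Both bounds are attained for every $N>n$. At $n=1$, the same expressions are Grünbaum's bounds for a simplex [5].

For $N\geq n$, the quantity $P_n(a)$ is also the probability that a Hermitian form with eigenvalues $a_j$ is positive on a uniformly random $n$-dimensional subspace of $\mathbb C^N$. Thus (27) gives the largest possible proportion of positive subspaces for a traceless form.

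## 5. Bounds for arbitrary weights

We now remove the condition of zero mean and the dependence on $N$.

**Theorem 3.** *Let $n\ge2$ and $X=\sum_j\alpha_jV_j$, where the finitely many real weights $\alpha_j$ are not all zero. Suppose that the $V_j$ are independent $n\times n$ complex Wishart matrices with a common covariance $\Sigma\succ0$, each with an integer number of degrees of freedom that is at least the integer $\nu\ge1$. Then*
$$\Pr[W_\nu\succ\nu\mathbb 1_n]\le\Pr[X\succ\mathbb EX]\le\Pr[W_\nu\prec\nu\mathbb 1_n].\tag{28}$$
*The bounds are attained by a single term with $\nu$ degrees of freedom and weight $+1$ or $-1$, respectively. In particular, for $\nu=n$,*
$$e^{-n^2}\le\Pr[X\succ\mathbb EX]\le\Pr[\lambda_{\max}(W_n)<n].\tag{29}$$

*Proof.* A congruence reduces the problem to $\Sigma=\mathbb 1_n$. Write $\mathbb EX=\tau\mathbb 1_n$, and consider $X_L=X-\tau W'_L/L$, where $W'_L$ is independent of $X$ and $L\ge\nu$. This is a matrix of the form (1), whose weights have sum zero and multiplicities at least $\nu$. Theorem 1 gives
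$$D_n(\nu,N-\nu)\le\Pr[X_L\succ0]\le D_n(N-\nu,\nu).$$
This remains true if fewer than $n$ weights are positive, since the first two members then vanish.

By (4) and the law of large numbers, $D_n(\nu,l)$ decreases to the left side of (28) as $l\to\infty$. Likewise, $D_n(k,\nu)$ increases to the right side as $k\to\infty$. So $\Pr[X_L\succ0]$ lies between these limits. If $\tau=0$, we are done. Otherwise $X-\tau\mathbb 1_n$ is almost surely invertible, and we let $L\to\infty$.

Finally, $W_n$ has density proportional to $e^{-\operatorname{tr}W}$ on the positive cone. Translating the cone gives $\Pr[W_n\succ Y]=e^{-\operatorname{tr}Y}$ for $Y\succeq0$, and (29) follows. ∎

The lower bound extends to the whole upper tail. Suppose that $\nu=n$, $\Sigma=\mathbb 1_n$ and $\alpha=\max_j\alpha_j>0$. Then $X$ contains an independent summand $\alpha W_n$. Conditionally on $\alpha W_n\succ Y$, the matrix $\alpha W_n-Y$ has the law of $\alpha W_n$. Therefore
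$$\Pr[X\succ\mathbb EX+Y]\ge\exp\big(-n^2-\operatorname{tr}Y/\alpha\big),\qquad Y\succeq0,\tag{30}$$
with equality for every $Y$ when $X=\alpha W_n$.

For the model of [4], with $n_1,n_2\ge n\ge2$ degrees of freedom and $a_1n_1=a_2n_2$, the two sides of (29) are the exact infimum and supremum of $\mathrm P^+$. They are approached as $(n_1,n_2)\to(n,\infty)$ and $(\infty,n)$, respectively. For $n=2$ they equal
$$e^{-4}\approx0.0183\qquad\text{and}\qquad1-6e^{-2}+e^{-4}\approx0.2063.$$
For large $n$, the upper endpoint was evaluated in [2] as $\exp[-(2\ln2-33/32+o(1))n^2]$.

Neither the common covariance nor the condition $\nu\geq n$ can be dropped from (29). If $\nu<n$, the sharp lower bound in (28) is zero. For unequal covariances, take $n=\nu=2$ and $X=-V_1-V_2$, and let the two covariances tend to the two coordinate projections. The probability then tends to $(1-3e^{-2})^2\approx0.353$, which exceeds the upper bound.

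## 6. Summary and Conclusion

We have determined the extreme values of the positivity probability for zero-mean weighted sums of complex Wishart matrices with a common covariance, in every dimension $n\ge2$. Among admissible weights, the only stationary points are differences of two Wishart matrices. For these, the probability is strictly monotone in each number of degrees of freedom. Together these facts give the sharp bounds (3) and (28), including the lower bound $e^{-n^2}$ when each matrix has at least $n$ degrees of freedom.

The proof relies on the determinantal structure of the complex case and does not cover real Wishart matrices. We also leave open whether the lower bound $e^{-n^2}$ survives when the covariances differ.

## Appendix A. Sign of $T_r$

We prove (8), which is a positivity statement of Schoenberg–Whitney type; compare [12]. First let $x_1<\dots<x_M$. Evaluating the residues in (5) gives
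$$T_r[u]=\sum_I\frac{\prod_{i\in I}x_i^s}{\prod_{i\in I,\,j\notin I}(x_i-x_j)},$$
where $I$ runs over the $r$-element sets of indices of positive points. The sum is empty if $p<r$.

Otherwise, put $d=M-r$ and $q=M-p$, and let $\theta$ be the Heaviside function. Laplace expansion along the last $r$ columns shows that
$$\Delta(x)T_r[u]=\det\big[1,x_i,\dots,x_i^{d-1},\ \theta(x_i)x_i^s,\dots,\theta(x_i)x_i^{s+r-1}\big]_{i=1}^M.\tag{A.1}$$

Now expand instead along the $q$ rows belonging to negative points. These rows select a set of exponents $J\subseteq\{0,\dots,d-1\}$ with $|J|=q$. Because $d-1\le s+r-1$, the complementary minor has a repeated column unless $J$ contains every $j$ with $s\le j\le d-1$. When $J$ does contain them, the remaining exponents form a strictly increasing list $J'$.

For an increasing list $E$, let $S_E(z)=\det[z_i^{e}]_{e\in E}/\Delta(z)$. This is a Schur polynomial, so it is positive at positive arguments. Let $x_-$ and $x_+$ denote the negative and positive points. The Laplace sign is $(-1)^{\sum_{j\in J}j-q(q-1)/2}$, which is exactly the sign relating $S_J(x_-)$ to $S_J(|x_-|)$. Hence
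$$T_r[u]=\frac{\sum_JS_J(|x_-|)\,S_{J'}(x_+)}{\prod_{x_i>0>x_j}(x_i-x_j)}.\tag{A.2}$$
The formula extends to coincident points by continuity. The sum is nonempty exactly when $d-s\le q\le d$, that is, when $r\le p\le r+s$. This proves (8) and the polynomial property.

For $P_n(a)$ we have $s=d=N-n$. If $p=n$, there is only one set $J$, and we obtain (9). If the only negative weight is $-b$, then (A.2) equals
$$\sum_{i\ge n}\frac{b^{p-i}e_i(a_+)}{\prod_{a_j>0}(a_j+b)},$$
where $e_i$ is the elementary symmetric polynomial. This gives the second formula in (10).

## Appendix B. Determinant identities

The identities below are of the classical kind used for products and ratios of characteristic polynomials [14]. We include proofs, since our weights are not positive and the signs matter.

Fix a rational function $u$. Write $T_r(z,t,\dots)=T_r[u\cdot(v-z)(v-t)\cdots]$ and $T_r()=T_r[u]$. Then
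$$T_r(z,t)T_r(z',t')-T_r(z,t')T_r(z',t)=-(z'-z)(t'-t)\,T_{r+1}()\,T_{r-1}(z,z',t,t'),\tag{B.1}$$
$$T_r(z,t)T_{r+1}(t')-T_r(z,t')T_{r+1}(t)=-(t'-t)\,T_{r+1}()\,T_r(z,t,t').\tag{B.2}$$
Both are polynomial identities in the moments $\oint v^iu$, which may therefore be taken generic. The cases $r\le0$ are immediate.

For (B.1), consider the bilinear form $(f_1,f_2)\mapsto\oint f_1f_2u$ on polynomials of degree at most $r$. Use the row basis
$$(v-z)(v-z')v^i\quad(0\le i\le r-2),\qquad v-z,\qquad v-z',$$
and the analogous column basis with $t,t'$. Its determinant is $(z'-z)(t'-t)$ times the Hankel determinant of size $r+1$. The Desnanot–Jacobi identity for the last two rows and columns gives (B.1). The minus sign arises because $T_r$ is $(-1)^{r(r-1)/2}$ times the Hankel determinant of size $r$.

For (B.2), Heine's formula says that $t\mapsto T_r(t)$ is orthogonal to all polynomials of lower degree with respect to $\oint u$. Its leading term is $(-t)^rT_r()$. It follows that the left side of (B.2), divided by $t-t'$, is a polynomial in $t$ of degree $r$, orthogonal to lower degrees for the weight $u\cdot(v-z)(v-t')$. Its leading term is $(-t)^rT_{r+1}()\,T_r(z,t')$. These properties identify it as $T_{r+1}()\,T_r(z,t,t')$.

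To obtain (17), take $r=n$, $u=w/[(v-\xi)(v-t')]$, $z=\xi$ and $z'=\eta$. Let a hat indicate the replacement of $w$ by $w+(t'-t)w/(v-t')$. Then (B.1), or (B.2) when $\eta=\infty$, reads
$$P\widehat F-\widehat PF=(\eta-\xi)(t'-t)\,P^2A(\xi,t')B(\eta,t).$$
Divide by $(t'-t)P^2$ and let $t'$ increase to $t$. Taking the limit from below also covers $t=0$.

It remains to prove (18). For $h=1$ it is the definition of the kernels. For $h=2$ it is (B.1), with $(r,u)=(n+1,w/Q)$ for $A$ and $(r,u)=(n-1,w)$ for $B$. For the row $\infty$ we use (B.2).

For $h=3$, clear the denominators $P$ and use the condensation formula
$$K_{11}\det K=\det\big[K_{11}K_{ij}-K_{1j}K_{i1}\big]_{i,j=2,3}.$$
By the case $h=2$, the entries on the right are $-(z_i-z_1)(t_j-t_1)P$ times the entries of a kernel of the same type. The factor $z_i-z_1$ is omitted for the row $\infty$. In the new kernel, $(n,w)$ is replaced by
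$$\big(n\pm1,\ w\cdot[(v-z_1)(v-t_1)]^{\mp1}\big),$$
with the upper signs for $A$ and the lower signs for $B$. The role of $P$ is now played by $K_{11}$. Applying the case $h=2$ again, and cancelling the generically nonzero factor $K_{11}$, gives (18).
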